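\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\textsc{ExistElim}}

\title{The Cost of Blocking Projections in Quantifier Elimination
for Linear Real Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monniaux's quantifier elimination algorithm for linear real arithmetic
enumerates convex pieces of a formula with an SMT solver, and excludes the
projection of each piece from the rest of the search. We determine what this
can cost, compared with excluding only the piece. For $n$ atoms and $q\le n$
eliminated variables, the simpler method runs in time $2^{O(n)}$ and
Monniaux's in time $2^{O(nq\log(2n/q))}$, up to factors polynomial in the
input length. The second exponent is optimal up to a constant factor, however
the models are chosen and generalized. We prove this unconditionally for
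resolution-based solvers that create no atoms and, when $q\ge10$, for those
that create arbitrary linear atoms. Under the Exponential Time Hypothesis, and
a mild regularity condition on $q$, no solver achieves an exponent of smaller
order. With a single eliminated variable, the simpler method may need $O(n^2)$
theory lemmas where Monniaux's, without new atoms, needs $n^{\Omega(n)}$.
\end{abstract}

\section{Introduction}

Take a quantifier-free formula $F$ over linear inequalities, and a vector
$\vec x$ of its variables. One way to eliminate the quantifier from
$\exists\vec x\,F$ is to ask an SMT solver for a model, enlarge the model to a
conjunction $M$ that implies $F$, output the projection $\pi$ of $M$, and
start again. To keep the solver from returning to the same place, one adds
either $\neg M$ or $\neg\pi$ to its input. Monniaux's algorithm
\EE{}~\cite{Mon08} adds $\neg\pi$. The variant that adds $\neg M$, which he
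calls Mod1, amounts to ALL-SAT followed by projection. For example, when $x$
is eliminated from $(x\le0\wedge y\ge0)\vee(x\ge1\wedge y\ge1)$, the
projection of the first disjunct hides the second, which \EE{} then need not
visit. His experiments show that such savings are often large.

These savings have a price. Mod1 stops when its pieces cover $F$, which is a
statement about the atoms of $F$. \EE{} has to notice that the remaining
pieces are hidden behind the union of the earlier projections, which is a
$\forall\exists$ statement. \emph{How much can it cost to notice this?} The
analysis in \cite[\S5.1]{Mon08} counts truth assignments to the $n$ input
atoms only, and concludes that one variable is eliminated in time $2^{O(n)}$.

We show that this estimate fails for solvers that create no atoms, and for all
solvers under the Exponential Time Hypothesis (ETH). The correct exponents are
as follows; factors polynomial in the input length are omitted.

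\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Quantifiers eliminated & Mod1 & \EE\\
\hline
one variable & $2^{O(n)}$ & $2^{O(n\log n)}$\\
a block of $q\le n$ variables & $2^{O(n)}$ & $2^{O(nq\log(2n/q))}$\\
an arbitrary block & $2^{O(n)}$ & $2^{O(n^2)}$\\
$O(1)$ blocks, fixed nesting depth $k$ & $2^{O(n^k)}$ & $2^{O(n^{k+1})}$\\
\hline
\end{tabular}
\end{center}

Under ETH, no $O$ in the last column can be replaced by $o$, whatever the
solver (in the second row, $q$ is any reasonably regular function of $n$). The
first three rows also have matching unconditional lower bounds for
resolution-based solvers that create no atoms. With ten or more eliminated
variables, these bounds survive the creation of arbitrary linear atoms. Our
lower bounds hold for \emph{every} choice of models and every order of
generalization, so no heuristic for these choices removes them. For one
variable, they hold on formulas where Mod1 can be run in polynomial time.

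\section{The Algorithms}

We first recall the two algorithms, then say what we assume of their
subroutines, and then derive the upper bounds.

\subsection{Generalities}

An \emph{atom} is an inequality $L\ge0$, where $L$ is an affine form with
rational coefficients. A \emph{literal} is an atom or its negation, and an
equation abbreviates the conjunction of two atoms. Atoms are counted without
repetition. We write $|F|$ for the length of $F$ in bits, take logarithms to
base~2, and put
\[
\Lambda(n,q)=nq\log(2n/q)\qquad(1\le q\le n).
\]
A \emph{prime} of $F$ is a satisfiable conjunction of literals over the atoms
of $F$ that implies $F$, and ceases to do so if any conjunct is deleted.

\EE{} starts with $H=F$ and $O=\mathsf{false}$. While the solver finds a model
of $H$, it performs these steps.
\begin{enumerate}
\item Form the conjunction of all literals over the atoms of $F$ that hold in
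the model.
\item Go through the conjuncts in some order, deleting each one that is not
needed to imply $F$. The result is a prime $M$.
\item Compute a conjunction $\pi$ of literals, in the other variables of $F$,
equivalent to $\exists\vec x\,M$.
\item Replace $O$ by $O\vee\pi$, and $H$ by $H\wedge\neg\pi$.
\end{enumerate}
At the end $O\equiv\exists\vec x\,F$. We call $\neg\pi$ a \emph{blocking
clause}. Mod1 differs only in replacing $H$ by $H\wedge\neg M$. Each iteration
of either algorithm excludes a new truth assignment to the atoms of $F$, so
there are at most $2^n$ iterations.

A \emph{run} is an execution with any choice of models, deletion orders and
conjunctions $\pi$. An \emph{implementation} is any deterministic program that
carries out a run. It may inspect $F$ as it likes and keep information between
solver calls.

\subsection{Building blocks}\label{sec:blocks}

For unconditional bounds we use the resolution model of SMT solvers
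\cite{HHK,RKG}. The formula $F$ is turned into clauses in the usual way, with
Boolean variables naming its subformulas. Thus every truth assignment to the
atoms that makes $F$ true extends to one that satisfies these clauses. A
\emph{theory lemma} is a valid clause of linear literals in the variables of
$F$. A \emph{refutation} of $H$ is a sequence of clauses that ends with the
empty clause, each being a clause of $H$, a theory lemma, or a resolvent of
two earlier clauses.

A refutation has a \emph{fixed alphabet} if its lemmas use only atoms of $H$,
including those of the blocking clauses. This describes basic DPLL(T).
Otherwise it may use any \emph{new atoms}, as model-constructing solvers
do~\cite{dMJ}.

For arbitrary solvers we assume ETH. We use its consequence that 3-SAT with
$N$ variables and $O(N)$ clauses cannot be decided in time
$2^{o(N)}$~\cite{IPZ}.

\begin{theorem}\label{thm:upper}
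With suitable subroutines, $q$ variables are eliminated from a formula with
$n$ atoms in time $2^{O(n)}|F|^{O(1)}$ by Mod1, and in time
$2^{O(\Lambda(n,\min(q,n)))}|F|^{O(1)}$ by \EE. The final $H$ of \EE{} has a
fixed-alphabet refutation whose size obeys the latter bound.
\end{theorem}

\begin{proof}
By Motzkin's transposition theorem, a system of weak and strict inequalities
has no solution in $\vec x$ exactly when some nonnegative combination cancels
$\vec x$ and gives a false inequality. The combined inequality is strict if a
strict one has positive weight. Such a combination is a sum of cancelling
combinations of minimal support, and one of these is already false. A
combination of minimal support involves at most $q+1$ atoms, and these atoms
determine it up to a scalar.

We let $\pi$ be the conjunction of all these minimal combinations of the
conjuncts of $M$, scaled in a fixed way. All projections then draw their atoms
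from one set of size at most $2\sum_{j\le q+1}\binom nj$. This number is at
most $2^{n+1}$, and it is $2^{O(q\log(2n/q))}$ when $q\le n$.

Our solver assigns truth values to the atoms one at a time, and backtracks
when linear programming finds the partial assignment infeasible. Its time is
the number of feasible total assignments, multiplied by a polynomial in the
length of its input. An unsuccessful search gives a fixed-alphabet refutation
within the same bound. In Mod1, and in step~2 of \EE, there are at most $2^n$
assignments.

In the loop test of \EE{} there are $N=2^{O(\Lambda/n)}$ atoms, whose forms
lie in the span of the $n$ original forms. An arrangement of $N$ hyperplanes
in dimension $n$ has at most $(2N+1)^n$ faces, so at most $2^{O(\Lambda)}$
assignments are feasible. Finally, either algorithm calls the solver
$O(n2^n)$ times.
\end{proof}

\section{Lower Bounds}

We first describe a construction that makes every run meet the same
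difficulty. We then apply it to one variable and to blocks.

\subsection{Doubled formulas}

It would not be enough to find projections that cover the space for a
difficult reason. A lucky run might list all the primes, and its last call
would then be easy. We prevent this by making two copies of the problem race
each other: whichever is completed first hides what remains of the other.

Let $T(\vec y)$ be a conjunction of literals, possibly empty. Let
$G(\vec\xi,\vec y)$ be quantifier-free, with $T\wedge G$ satisfiable. We
assume:
\begin{itemize}
\item[$(*)$] every satisfiable conjunction of literals over the atoms of
$T\wedge G$ that implies $T$ contains all conjuncts of $T$.
\end{itemize}
This is automatic when $T$ is empty. The \emph{double} of $(T,G)$ is
\[
F=T(\vec y)\wedge T(\vec y\,')\wedge
\bigl(G(\vec x-\vec o,\vec y)\vee G(\vec x-\vec o\,',\vec y\,')\bigr),
\]
where only $\vec x$ is to be eliminated. Put $\vec\xi=\vec x-\vec o$ and
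$\vec\xi'=\vec x-\vec o\,'$. Because $\vec o$ and $\vec o\,'$ are free, the
\emph{left} coordinates $(\vec\xi,\vec y)$ and the \emph{right} coordinates
$(\vec\xi',\vec y\,')$ vary independently. Let
\[
Z=\{\vec y: T(\vec y)\wedge\neg\exists\vec\xi\,G(\vec\xi,\vec y)\}.
\]

\begin{lemma}\label{lem:double}
Every prime of $F$ consists of a prime of $T\wedge G$ on one side and of $T$
on the other; we call it left or right according to the first of these sides.
Take any run of \EE, and suppose by symmetry that its last prime is a left
one. Let $\vec b$ be the value of $\vec y\,'$ in its last model.
\begin{enumerate}
\item[(a)] If $Z\ne\emptyset$, then $\vec b\in Z$.
\item[(b)] If $Z=\emptyset$, some value of the right coordinates satisfies
$T\wedge G$ and all blocking clauses of right primes in the run.
\end{enumerate}
\end{lemma}

\begin{proof}
Split a prime into its left and right parts $M_1$ and $M_2$. By independence,
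each implies its copy of $T$. At least one implies its copy of $G$, since two
counterexamples could otherwise be combined; say $M_1$ does. By $(*)$, $M_2$
contains $T$. Minimality now shows that $M_2=T$ and that $M_1$ is a prime of
$T\wedge G$.

The projection of a right prime is therefore equivalent to
$T(\vec y)\wedge\rho(\vec y\,')$ for some $\rho$. The last model satisfies
$T(\vec y)$ and was found after all right primes of the run were blocked.
Hence $\rho(\vec b)$ is false for each of them.

For (a), let $\vec z\in Z$ and suppose $\vec b\notin Z$. Then
$(\vec y,\vec y\,')=(\vec z,\vec b)$ satisfies $\exists\vec x\,F$. It lies in
no right projection of the run, as just shown, and in no left projection,
because $\vec z\in Z$. This contradicts $O\equiv\exists\vec x\,F$.

For (b), $\vec b$ satisfies $T$ and is not in $Z$. Take $\vec y\,'=\vec b$ and
any $\vec\xi'$ with $G(\vec\xi',\vec b)$.
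\end{proof}

\subsection{One variable}\label{sec:one}

Let $V$ be a nonempty finite set of integers and let $\gamma>0$. Let
$\sigma=\sum_{i=1}^m\alpha_iy_i$ be a nonzero form with $\sum_i\alpha_i=0$. We
write $F_{V,\sigma,\gamma}$ for the double of
\[
T=(\sigma\ge\gamma)\wedge(\sigma\le\gamma),\qquad
G=\bigwedge_{v\in V}(\xi\ne v)\ \wedge\ \bigvee_{i=1}^m(\xi=y_i).
\]
It has $O(m+|V|)$ atoms and one variable to eliminate. The set $Z$ consists of
the solutions of $\sigma=\gamma$ in $V^m$. A \emph{gap} is a connected
component of $\mathbb R\setminus V$.

\begin{lemma}\label{lem:primes}
Condition $(*)$ holds, and the primes of $T\wedge G$ are the conjunctions
$T\wedge(\xi=y_i)\wedge(\xi\in J)$, where $J$ is a gap. On the formulas
$F_{V,\sigma,\gamma}$, both algorithms make at most $2m(|V|+1)$ iterations,
and Mod1 can be implemented in polynomial time. One set of $O((m+|V|)^2)$
theory lemmas over the input atoms suffices for all solver calls of Mod1.
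\end{lemma}

\begin{proof}
Use the coordinates $\xi$ and $u_i=y_i-\xi$. Then $\sigma=\sum\alpha_iu_i$, so
every atom concerns either $\xi$ alone or $\vec u$ alone. Let $M$ be a
satisfiable conjunction that implies $T$. Its literals on $\sigma$ are among
the two conjuncts of $T$. If one were missing, we could multiply $\vec u$ by
$2$ or by $1/2$, preserving $M$ and violating $T$. This proves $(*)$.

Suppose that $M$ also implies $G$. Its literals on $\xi$ define an interval
that avoids $V$ and has its finite ends in $V$, that is, a gap. We claim that
$M$ contains both $u_i\ge0$ and $u_i\le0$ for some $i$. Otherwise take a model
of $M$, and an index $j$ with $\alpha_ju_j\ne0$. Move each vanishing $u_i$
slightly in a direction that $M$ permits, and restore $\sigma=\gamma$ by a
slight change of $u_j$. The result satisfies $M$ but not $G$, which proves the
claim.

Conversely, each listed conjunction implies $T\wedge G$. Since at least two
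coefficients $\alpha_j$ are nonzero, it has a model in which $u_j\ne0$ for all
$j\ne i$. This identifies the primes, and bounds the number of iterations,
since no prime is found twice.

Completing that model by a point of $T$ with $\xi'\in V$ on the other side, we
obtain for each prime of $F$ a model that lies in no other prime. So the loop
test of Mod1 is answered by looking for a prime not yet listed. A test in
step~2 is answered by checking whether the conjunction contains a prime. The
projections are
\begin{equation}\label{eq:proj}
T(\vec y)\wedge T(\vec y\,')\wedge(y_i\in J)
\quad\text{and}\quad
T(\vec y)\wedge T(\vec y\,')\wedge(y'_i\in J).
\end{equation}
All of this takes polynomial time.

As theory lemmas, take all valid two-literal clauses over the input atoms and,
on each side, the clause
$\sigma<\gamma\vee\bigvee_{\alpha_i\ne0}\alpha_iu_i>0$. A truth assignment
that satisfies them prescribes a nonempty interval for $\xi$, and signs for
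the $u_i$ and for $\sigma-\gamma$. If it prescribes $\sigma<\gamma$, we
realize it by taking all $u_i$ small. Otherwise some term $\alpha_iu_i$ is
positive, and scaling that term gives $\sigma$ any positive value. Every such
assignment is thus feasible, so no further lemma is needed.
\end{proof}

\begin{theorem}\label{thm:one}
Let $n\ge2$, $V=\{1,\dots,n\}$,
$\sigma=y_1+\dots+y_n-y_{n+1}-\dots-y_{2n}$ and $\gamma=1/2$. The formula
$F_{V,\sigma,\gamma}$ has $O(n)$ atoms, and Mod1 needs $O(n^2)$ theory lemmas
on it. In every run of \EE, every fixed-alphabet refutation of the final $H$
contains at least $n^n$ theory lemmas.
\end{theorem}

\begin{proof}
The first assertion follows from Lemma~\ref{lem:primes}. Since $Z$ is empty,
we may fix a value of the right coordinates as in Lemma~\ref{lem:double}(b).

Let $\mathcal A$ be the affine subspace defined by
$T(\vec y)\wedge T(\vec y\,')$. Call \emph{terms} the functions $\xi$, $y_i$,
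$y_i-\xi$ and their right counterparts. Each equation of $\mathcal A$ involves
at least four variables, so on $\mathcal A$ no term is constant or an affine
function of another term.

On $\mathcal A$, every atom of $H$ is either constant or a threshold condition
on a unique term. This is clear for the atoms of $F$. Consider a conjunct of a
projection equivalent to $\mathcal A\cap\{y_i\in J\}$. Its affine form is
bounded on one side on the affine subspace $\mathcal A\cap\{y_i=c\}$, for
$c\in J$, and so is constant there. On $\mathcal A$ it is therefore an affine
function of $y_i$. Right projections are treated in the same way.

For $\vec a\in V^{2n}$ with $\sigma(\vec a)=0$, define a truth assignment
$\tau_{\vec a}$ as follows. An atom constant on $\mathcal A$ receives its value
there. Any other atom is decided by evaluating its term at $\vec y=\vec a$,
$\xi=0$ and the fixed right coordinates. This assignment satisfies $F$,
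because it makes both copies of $T$ and the right copy of $G$ true. By
\eqref{eq:proj}, it satisfies the left blocking clauses because $a_i\in V$,
and the right ones by the choice of the right coordinates. Resolution is
sound, so $\tau_{\vec a}$ falsifies some theory lemma of the refutation.

Suppose that $\tau_{\vec a}$ and $\tau_{\vec c}$ falsify the same lemma, with
$\vec a\ne\vec c$. On the box with opposite corners $\vec a$ and $\vec c$, the
maximum of $\sigma$ is $\frac12\sum|a_i-c_i|$, a positive integer. Hence the
box contains a point $\vec y$ with $\sigma(\vec y)=1/2$. Together with $\xi=0$
and the fixed right coordinates, it gives a point of $\mathcal A$ at which
every term lies between its values for $\vec a$ and for $\vec c$. All literals
of the lemma are false at this point, which contradicts its validity.

Distinct vectors thus need distinct lemmas, and there are $n^n$ vectors with
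$a_{n+i}=a_i$ for all $i\le n$.
\end{proof}

\subsection{One variable and an arbitrary solver}

A solver that reasons about integrality would see through the last example. To
defeat every solver, we put $n\log n$ Boolean unknowns into one equation with
$O(n)$ unknowns. Packing $\log n$ bits into an unknown is easy. The obstacle
is that a linear equation gives that unknown a single coefficient, whereas its
bits take part in unrelated constraints. We separate the bits by Chinese
remaindering.

\begin{lemma}\label{lem:crt}
Let $n\ge2$ and $r=\lfloor\log n\rfloor$. Consider a system of at most $nr$
equations $z+z'+z''=1$ in at most $nr$ unknowns ranging over $\{0,1\}$, with
repetitions allowed. In time polynomial in $n$, one can compute
$V,\sigma,\gamma$ as in \S\ref{sec:one}, with $|V|\le4n$ and $m=O(n)$, such
that the system is solvable if and only if $\sigma=\gamma$ has a solution in
$V^m$.
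\end{lemma}

\begin{proof}
Put $D=2^r$, and view the Boolean unknowns as the bits of $n$ words in
$[0,D)$. Introduce integer unknowns $c_{ij}\in[0,4D)$, for $1\le i\le n$ and
$0\le j\le3$. We express the system by $r^3+1$ groups of equations.

Group $0$ consists of the $3n$ equations $c_{ij}-c_{i0}=jD$, for $j=1,2,3$.
They force $c_{i0}<D$, and we regard $c_{i0}$ as the $i$th word. Let $\phi_0$
be the identity function.

The other groups are indexed by $s=(s_1,s_2,s_3)\in\{0,\dots,r-1\}^3$. For
$0\le c<D$ define
\[
\phi_s(c)=c,\qquad
\phi_s(jD+c)=\text{bit $s_j$ of $c$}\quad(j=1,2,3).
\]
An equation on bit $s_1$ of word $i_1$, bit $s_2$ of word $i_2$ and bit $s_3$
of word $i_3$ goes into group $s$, in the form
\[
\phi_s(c_{i_11})+\phi_s(c_{i_22})+\phi_s(c_{i_33})=1 .
\]
Let $N_s$ be the number of equations in group $s$.

\emph{One equation per group.} The error of an equation is its left side minus
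its right side. Errors in group $0$ have absolute value below $8D$. Let $E_0$
be their sum with weights $1,8D,(8D)^2,\dots$. Then $|E_0|<(8D)^{3n}$, and
$E_0=0$ only if all these errors vanish. When group $0$ holds, the errors in
group $s$ lie in $\{-1,0,1,2\}$. Their sum $E_s$ with weights $1,3,9,\dots$
then satisfies $|E_s|<3^{N_s}$, and vanishes only if they all do. For every
group, including group $0$, we can write
\[
E_s=\sum_{i,j}\alpha^s_{ij}\,\phi_s(c_{ij})-\gamma^s
\]
with integer coefficients.

\emph{One congruence.} Assign to the groups the first $r^3+1$ prime numbers.
Let $P_s$ be the least power of the prime number of group $s$ that is at least
the bound just given for $|E_s|$. The product $P$ of the $P_s$ satisfies
\[
\log P\le3n\log(8D)+nr\log3+O(r^3\log(2r))=O(nr).
\]
Choose $v(c)$, $\alpha_{ij}$ and $\gamma_0$ in $[0,P)$, congruent modulo every
$P_s$ to $\phi_s(c)$, $\alpha^s_{ij}$ and $\gamma^s$ respectively. Then
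$E=\sum\alpha_{ij}v(c_{ij})-\gamma_0$ is congruent to $E_s$ modulo $P_s$.
Considering $P_0$ first and then the other moduli, we see that $P$ divides $E$
exactly when all groups hold.

\emph{One equation.} Let $V=\{v(c):0\le c<4D\}$. Every $\phi_s$ fixes
$0,\dots,D-1$, so $V$ contains these numbers. If $P$ divides $E$, then
$0\le E/P<4nP$, and the quotient has $h=\lceil\log(4nP)/r\rceil=O(n)$ digits
in base $D$. Consequently the system is solvable if and only if
\[
\sum_{i,j}\alpha_{ij}y_{ij}-P\sum_{l<h}D^ly_l=\gamma_0
\]
has a solution with all unknowns in $V$. For the ``if'' direction we use only
that the $y_l$ are integers.

It remains to make the coefficients sum to zero. Write this equation as
$\sum\alpha_iy_i=\gamma_0$, and put $U=\max V$ and $K=1+U\sum|\alpha_i|$. With
two more unknowns, replace it by
\[
\sum_i\alpha_i(y_i-y_-)+K(y_+-y_-)=\gamma_0+KU .
\]
If $y_+-y_-\le U-1$, the left side is below $KU$. So every solution in $V$ has
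$y_+=U$ and $y_-=0$, and solvability is unchanged.
\end{proof}

\begin{theorem}\label{thm:eth}
Assume ETH. No implementation of \EE{} eliminates one variable from formulas
with $n$ atoms in time $2^{o(n\log n)}|F|^{O(1)}$. This remains true on the
formulas $F_{V,\sigma,\gamma}$, where Mod1 can be run in polynomial time.
\end{theorem}

\begin{proof}
The standard reduction to one-in-three satisfiability~\cite{Sch} turns a 3-CNF
with $N$ variables and $O(N)$ clauses into a system as in Lemma~\ref{lem:crt},
with $O(N)$ unknowns and equations. Apply the lemma with the least possible
$n$, so that $n\log n=O(N)$, and run the implementation on
$F_{V,\sigma,\gamma}$. By Lemma~\ref{lem:double}(a), the system is solvable
exactly when $\vec y$ or $\vec y\,'$ in the last model is a solution of
$\sigma=\gamma$ in $V^m$. This would decide 3-SAT in time $2^{o(N)}$.
\end{proof}

\subsection{Blocks of variables}\label{sec:many}

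We now use the eliminated variables to read bits from longer words. Each word
is stored as a ratio of two free variables, so that its magnitude can be
changed without changing its value. This freedom will let us neutralize new
atoms.

An \emph{$r$-bit ruler} is a formula $\Gamma(w,\vec u)$ together with a linear
form $S(\vec u)$ such that, for each $w>0$, the values of $S$ on the solutions
of $\Gamma$ are exactly $0,w,\dots,(2^r-1)w$. A \emph{word} is a pair of free
variables $(y_i,w_i)$, for $1\le i\le n$. It is \emph{proper} if
$0\le y_i<2^rw_i$, and its value is then $\lfloor y_i/w_i\rfloor$. Bit $s$ of
a proper word equals $\beta$ if and only if there are $f,w,\vec u$ that satisfy
$\Gamma$ and
\begin{equation}\label{eq:read}
f=w_i\ \wedge\ w=2^sf\ \wedge\
2S(\vec u)+\beta w\le y_i<2S(\vec u)+(\beta+1)w .
\end{equation}
As $i$, $s$ and $\beta$ vary, these conditions use $O(n+r)$ atoms in all.

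Let $\varphi$ be a 3-CNF whose variables are among the $nr$ bits of the words.
Take three copies of $(f,w,\vec u)$, with rulers
$\Gamma^1,\Gamma^2,\Gamma^3$. For the $j$th clause of $\varphi$, let $R_j$ be
the conjunction of three conditions \eqref{eq:read}, one for each copy, saying
that the three literals of the clause are false. Put
\[
G_\varphi=\bigvee_i(\text{word $i$ is not proper})\ \vee\
\Bigl(\Gamma^1\wedge\Gamma^2\wedge\Gamma^3\wedge\bigvee_jR_j\Bigr).
\]
The three copies make up $\vec\xi$, and $T$ is empty. The set $Z$ then
consists of the tuples of proper words whose bits satisfy $\varphi$.

\begin{theorem}\label{thm:block}
\begin{enumerate}
\item[(a)] For all sufficiently large $n$ and all $q$ with $10\le q\le n$,
there is a formula of length $n^{O(1)}$, with $O(n)$ atoms and at most $q$
variables to eliminate, such that the following holds. In every run of \EE,
every refutation of the final $H$, even with new atoms, has
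$2^{\Omega(\Lambda(n,q))}$ clauses. The implied constants are absolute.
\item[(b)] Assume ETH. Let $q(n)\in[1,n]$ be a nondecreasing integer function,
computable in time polynomial in $n$, with $q(2n)=O(q(n))$. No implementation
of \EE{} runs in time $2^{o(\Lambda(n,q(n)))}|F|^{O(1)}$ on the formulas with
at most $n$ atoms and at most $q(n)$ variables to eliminate.
\end{enumerate}
\end{theorem}

\begin{proof}
For $10\le q\le n$, let $h=\lfloor(q-7)/3\rfloor$ and let $B$ be the power of
two in $(n/q,2n/q]$. We use the ruler
\[
\Gamma=\bigwedge_{l<h}\ \bigvee_{0\le e<B}(u_l=ew),\qquad
S=\sum_{l<h}B^lu_l .
\]
It has $O(n)$ atoms and $r=h\log B$ bits, where
$\frac1{24}q\log(2n/q)\le r\le n$. Thus $nr=\Theta(\Lambda(n,q))$, and
$r=\Omega(\log n)$. The formula $G_\varphi$ has $O(n)$ atoms, and $\vec\xi$ has
$3(h+2)\le q-1$ components.

\medskip\noindent
(b) If $q(n)$ stays below $10$, use Theorem~\ref{thm:eth}. Otherwise, given a
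3-CNF $\varphi$ with $N$ variables, take the least $n$ with $q(n)\ge10$ and
$nr\ge N$. By the hypotheses on $q$, multiplying $n$ by a constant changes
$\Lambda(n,q(n))$ by at most a constant factor. The implementation would
therefore process the double of $G_\varphi$ in time $2^{o(N)}$. By
Lemma~\ref{lem:double}(a), one side of its last model encodes a satisfying
assignment of $\varphi$ whenever there is one. This contradicts ETH.

\medskip\noindent
(a) We use the following theorem of Ben-Sasson and Wigderson~\cite{BW}. There
is a constant $\delta>0$ such that, for all large $n$, there is an
unsatisfiable 3-CNF $\varphi$ with $n$ variables and $O(n)$ clauses for which
every resolution refutation, with weakening allowed, contains a clause on at
least $\delta n$ variables. Identify the $i$th variable of $\varphi$ with the
lowest bit of word $i$.

Add one component $z$ to $\vec\xi$. In $G_\varphi$, conjoin $z=0$ to the
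disjunction on improper words, and $z=j$ to $R_j$, for $j=1,2,\dots$. This adds
$O(n)$ atoms and leaves $Z$ empty. Let $F$ be the double of the result. The
models of a prime form a convex set, so $z$ is constant on them. Hence, for
each left prime, either its projection contains no tuple of proper words, or
all such tuples in it violate one and the same clause of $\varphi$.

Fix a run, a refutation of its final $H$, and right coordinates as in
Lemma~\ref{lem:double}(b). Put $D=2^r$.

\emph{Reducing each atom to a threshold on one word.} For
$\vec a\in\{0,\dots,D-1\}^n$, let $p(\vec a)$ be the point with the fixed right
coordinates, with $\vec x=0$, and with
\[
w_i=t^i,\qquad y_i=(a_i+\theta)t^i,\qquad \xi_j=t^{n+j},
\]
where $0<\theta<1$ and $t>0$ will be chosen shortly. Its left words are proper
and have the values $a_i$. At this point, an affine form takes a value
\[
c_0+\sum_i\bigl(\mu_i(a_i+\theta)+\nu_i\bigr)t^i+\sum_j\kappa_jt^{n+j}.
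\]
Only finitely many forms occur in $H$ and in the refutation. Choose $\theta$ so
that, for all of them and for all $\vec a$, the number
$\mu_i(a_i+\theta)+\nu_i$ vanishes only if $\mu_i=\nu_i=0$. Then choose $t$ so
large that the leading nonzero term always determines the sign.

If some $\kappa_j$ is nonzero, or if all $\mu_i$ and $\nu_i$ vanish, this sign
does not depend on $\vec a$. Otherwise it is the sign of
$\mu_i(a_i+\theta)+\nu_i$ for the largest $i$ with $(\mu_i,\nu_i)\ne(0,0)$. So,
as a function of $\vec a$, each atom is either constant or a threshold
condition on a single $a_i$.

All atoms of $F$ are constant: a left atom either involves $\vec\xi$ or tests
properness, and the right coordinates are fixed. Moreover $F$ is true, thanks
to its right half. We give the auxiliary Boolean variables constant values
that satisfy the clauses of $F$. For every clause of the refutation, the set of
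$\vec a$ at which it is false is now a product $I_1\times\dots\times I_n$ of
intervals, possibly empty.

\emph{Extracting refutations of $\varphi$.} Fix
$\vec c\in\{0,\dots,D/2-1\}^n$ and restrict to $\vec a=2\vec c+\vec\epsilon$
with $\vec\epsilon\in\{0,1\}^n$. Each atom becomes a constant, a variable
$\epsilon_i$, or its negation. The theory lemmas, the clauses of $F$ and the
right blocking clauses become identically true. A left blocking clause becomes
identically true or a weakening of a clause of $\varphi(\vec\epsilon)$.

The image of a resolvent, unless identically true, is a weakening of the image
of a premise or of the resolvent of their images. Discarding the identically
true clauses therefore leaves a resolution refutation of $\varphi$. In
particular, for every $\vec c$, some clause has an image that is not
identically true and mentions at least $\delta n$ variables.

\emph{Counting.} If the image of a given clause is not identically true and
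mentions $\epsilon_i$, then $I_i$ contains exactly one of $2c_i$ and $2c_i+1$.
Since $I_i$ is an interval, this happens for at most two of the $D/2$ values
of $c_i$. Summing over the possible sets of variables, we find that one clause
serves at most a fraction $2^n(4/D)^{\delta n}$ of the vectors $\vec c$. The
refutation thus has at least $2^{\delta n(r-2)-n}$ clauses. As $r$ tends to
infinity with $n$, this is $2^{\Omega(nr)}$.
\end{proof}

For $q<10$ we have $\Lambda(n,q)=\Theta(n\log n)$. Theorems~\ref{thm:one}
and~\ref{thm:block}(a) therefore match Theorem~\ref{thm:upper} for
fixed-alphabet refutations over the whole range of $q$.

\section{Possible Changes and Extensions}

We extend the bounds to nested quantifiers and to Monniaux's second variant,
and then describe a way to avoid the extra cost.

\subsection{Nested quantifiers}

Both algorithms treat nested blocks from the inside outwards, reading
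$\forall$ as $\neg\exists\neg$. In the worst case, and under ETH, blocking
projections costs as much as one more level of nesting.

\begin{theorem}\label{thm:nested}
Fix $k\ge1$ and $K\ge6k$. Consider the formulas with $n$ atoms and at most $K$
quantifier blocks, nested to depth at most $k$. Mod1 can be implemented on
them in time $2^{O(n^k)}|F|^{O(1)}$, and \EE{} in time
$2^{O(n^{k+1})}|F|^{O(1)}$. Under ETH, no implementation of \EE{} runs on them
in time $2^{o(n^{k+1})}|F|^{O(1)}$.
\end{theorem}

\begin{proof}
Use the subroutines of Theorem~\ref{thm:upper}. All forms remain in the span
of the $n$ original ones, so a minimal cancelling combination involves at most
$n+1$ of them. Let $N_j$ bound the number of atoms after $j$ levels of
elimination. Then $N_1=2^{O(n)}$ and $N_{j+1}=O(N_j^{n+1})$, whence
$N_j=2^{O(n^j)}$. By Cramer's rule, coefficients keep polynomial length.

At level $j\ge2$, Mod1 meets at most $(2N_{j-1}+1)^n=2^{O(n^j)}$ feasible
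assignments. This number also bounds the iterations of both algorithms. The
solver of \EE{} meets at most $(2N_j+1)^n=2^{O(n^{j+1})}$ feasible assignments.
This gives the upper bounds.

For the lower bound, let $\vec u=(u_0,\dots,u_{n-1})$, and define
$S_j(\vec u)=\sum_l2^{ln^{j-1}}u_l$ and
\begin{align*}
\Gamma_1(w,\vec u)&=\bigwedge_l(u_l=0\vee u_l=w),\\
\Gamma_{j+1}(w,\vec u)&=\bigwedge_l\bigl(0\le u_l\le(2^{n^j}-1)w\bigr)\\
&\qquad\wedge\neg\exists\vec v\,\Bigl(\Gamma_j(w,\vec v)\wedge
\bigvee_l S_j(\vec v)<u_l<S_j(\vec v)+w\Bigr).
\end{align*}
By induction, for $w>0$ the formula $\Gamma_j$ says that each $u_l/w$ is an
integer in $[0,2^{n^{j-1}})$. So $(\Gamma_k,S_k)$ is an $n^k$-bit ruler with
$O(n)$ atoms and $k-1$ nested blocks.

In \eqref{eq:read}, write $s=\sum_{j<k}s_jn^j$ in base $n$. Replace $w=2^sf$ by
the equations $f_{j+1}=2^{s_jn^j}f_j$, where $f_0=f$, $f_k=w$, and the other
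$f_j$ are new components of $\vec\xi$. Then $G_\varphi$ has $O(n)$ atoms and
polynomial length, and $\varphi$ may have $n^{k+1}$ variables. Apply the
implementation to
\[
\exists\vec\xi\,\vec\xi'\
\bigl(G_\varphi(\vec\xi,\vec y)\vee G_\varphi(\vec\xi',\vec y\,')\bigr),
\]
which has $6(k-1)+1$ blocks and depth $k$. The outermost call receives the
disjunction of two quantifier-free formulas on disjoint variables, each
equivalent to a copy of $G_\varphi$. This is all that the proof of
Lemma~\ref{lem:double}(a) uses, so the last model decides whether $\varphi$ is
satisfiable. For $N$ Boolean variables, take $n=\lceil N^{1/(k+1)}\rceil$ to
contradict ETH.
\end{proof}

The exponent for Mod1 is optimal among algorithms that output a DNF, because
$\exists\vec u\,(\Gamma_k(1,\vec u)\wedge y=S_k(\vec u))$ defines $2^{n^k}$
isolated points.

\subsection{Generalizing against the output (Mod2)}

The variant Mod2 of \cite[\S4.2]{Mon08} deletes conjuncts in step~2 as long as
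the result implies $F\vee O$. Our ETH bounds hold for it too. Indeed, suppose
that each earlier projection has the form
$T(\vec y)\wedge T(\vec y\,')\wedge\rho$, where $\rho$ concerns one side only
and implies $\exists\vec\xi\,G$ on that side. Then $F\vee O$ is again the
conjunction of the two copies of $T$ with a disjunction of a left and a right
formula. The splitting argument of Lemma~\ref{lem:double} shows that the next
projection has the same form, and part~(a) needs nothing more.

\subsection{A time limit on the loop test}

Keep $H_0=F\wedge\bigwedge\neg M$ beside $H$. Whenever a call on $H$ exceeds a
budget of $2^n|F|^{O(1)}$ steps, abandon it and call the solver on $H_0$
instead. Stop as soon as either formula is reported unsatisfiable.

Since $H$ implies $H_0$, either report shows that the output is complete.
Every model found satisfies $H_0$, so there are at most $2^n$ iterations. With
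the subroutines of Theorem~\ref{thm:upper}, a block is eliminated in time
$2^{O(n)}|F|^{O(1)}$, and the algorithm agrees with \EE{} until the first
abandoned call. What is lost is the guarantee that each new disjunct adds a
point to the output.

\section{Comparison with Other Results}

\subsection{Complexity bounds}

Monniaux observed that $H$ can acquire many more atoms than $F$
\cite[\S4.1]{Mon08}, but his estimate of $2^n$ solver branches for one variable
does not count them. That estimate is valid for Mod1; Theorems~\ref{thm:one}
and~\ref{thm:eth} show how it fails for \EE. Our results do not conflict with
his coarser bounds in terms of formula length, including the later doubly
exponential one~\cite{Mon10}.

Weispfenning~\cite{Wei} proved that linear quantifier elimination is doubly
exponential in the worst case. A lower bound on output size applies to both of
our algorithms, so it cannot separate them; in \S\ref{sec:one} the output has
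polynomially many disjuncts. Sontag~\cite{Son} placed the sentences with fixed
alternation in the polynomial hierarchy. Our reductions refine this for
$\forall\exists$ sentences, since
$\forall\vec y\,\exists\vec\xi\,(\neg T\vee G)$ says that $Z$ is empty. Under
ETH, such sentences with $n$ atoms cannot be decided in time
$2^{o(n^2)}|F|^{O(1)}$, nor in time $2^{o(n\log n)}|F|^{O(1)}$ when there is a
single existential variable. Both exponents are attained by the method of
Theorem~\ref{thm:upper}, followed by one solver call on $\neg O$.

The closest lower bound for SMT solvers that we know is that of Hadarean, Horn
and King~\cite{HHK}. Generalizing the arguments for ``diamond'' formulas, they
show that $N!$ fixed-alphabet lemmas are needed for encodings of a program
with $N$ threads. Those encodings have at least quadratically many atoms. No
fixed-alphabet solver ever needs more than $2^n$ lemmas for a formula with $n$
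atoms, and our bounds exceed that limit only because \EE{} enlarges its own
input. We know of no earlier bound of this kind for its loop test.

\subsection{Proof techniques}

The count in Theorem~\ref{thm:one} follows the method of non-interfering
assignments of~\cite{HHK}, applied to a parity obstruction like
Jeroslow's~\cite{Jer}. Passing from width to size by restricting a composed
formula is a standard device, due to Alekhnovich and Razborov
(see~\cite{Ben}). Resolution on boxes was studied by Abo Khamis, Ngo, R\'e and
Rudra~\cite{ANRR}, whose tight lower bounds concern dyadic boxes. In
Theorem~\ref{thm:block}, storing words as ratios is what reduces arbitrary
linear atoms to boxes.

Packing $\log n$ bits into one unknown is the starting point of the ETH bounds
of Lokshtanov, Marx and Saurabh~\cite{LMS}, and of those of Kim and
Gon\c{c}alves~\cite{KG} for ordering constraints of arity four. Their
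constraints inspect several such unknowns at once, whereas our single variable
$\xi$ compares only one value at a time with the elements of $V$. This is why
Lemma~\ref{lem:crt} is needed. Its target is the generalized subset sum
problem of~\cite{CJRS}, with the coefficient set as part of the input. Finally,
defining long ranges of integers by nested quantifiers goes back to Fischer
and Rabin~\cite{FR}.

\section{Conclusion and Future Work}

Blocking projections saves iterations, but it obliges the solver to decide a
sentence with one more quantifier block than the formula being processed. In
the solver models above, or under ETH, this raises the worst-case exponent
from $n$ to $nq\log(2n/q)$. No choice of models or of generalization order
helps, while a time limit on the loop test restores the smaller exponent.

We have not proved an unconditional bound of $n^{\Omega(n)}$ for one eliminated
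variable when the solver may create atoms. Our argument for new atoms gives
each word its own scale, and spends several eliminated variables on reading
it. The constants in the exponents are also undetermined. Lastly, these are
worst-case results and we have run no experiments. The formulas of
Theorem~\ref{thm:one} are short and have small coefficients, which makes them
a simple test for implementations.

\begin{thebibliography}{99}

\bibitem{ANRR} M.~Abo Khamis, H.~Q. Ngo, C.~R\'e and A.~Rudra.
Joins via geometric resolutions: worst-case and beyond. arXiv:1404.0703.

\bibitem{Ben} E.~Ben-Sasson.
Size space tradeoffs for resolution. In \emph{STOC}, 2002.

\bibitem{BW} E.~Ben-Sasson and A.~Wigderson.
Short proofs are narrow---resolution made simple.
\emph{Journal of the ACM} 48(2), 2001.

\bibitem{CJRS} X.~Chen, Y.~Jin, T.~Randolph and R.~A. Servedio.
Average-case subset balancing problems. In \emph{SODA}, 2022.
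arXiv:2110.14607.

\bibitem{dMJ} L.~de Moura and D.~Jovanovi\'c.
A model-constructing satisfiability calculus. In \emph{VMCAI}, 2013.

\bibitem{FR} M.~J. Fischer and M.~O. Rabin.
Super-exponential complexity of Presburger arithmetic.
In \emph{Complexity of Computation}, SIAM--AMS Proceedings 7, 1974.

\bibitem{HHK} L.~Hadarean, A.~Horn and T.~King.
A concurrency problem with exponential DPLL(T) proofs. arXiv:1506.01602.

\bibitem{IPZ} R.~Impagliazzo, R.~Paturi and F.~Zane.
Which problems have strongly exponential complexity?
\emph{Journal of Computer and System Sciences} 63(4), 2001.

\bibitem{Jer} R.~G. Jeroslow.
Trivial integer programs unsolvable by branch-and-bound.
\emph{Mathematical Programming} 6, 1974.

\bibitem{KG} E.~J. Kim and D.~Gon\c{c}alves.
On exact algorithms for permutation CSP. arXiv:1203.2801.

\bibitem{LMS} D.~Lokshtanov, D.~Marx and S.~Saurabh.
Slightly superexponential parameterized problems. In \emph{SODA}, 2011.

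\bibitem{Mon08} D.~Monniaux.
A quantifier elimination algorithm for linear real arithmetic.
In \emph{LPAR}, 2008. arXiv:0803.1575.

\bibitem{Mon10} D.~Monniaux.
Quantifier elimination by lazy model enumeration. In \emph{CAV}, 2010.

\bibitem{RKG} R.~Robere, A.~Kolokolova and V.~Ganesh.
The proof complexity of SMT solvers. In \emph{CAV}, 2018.

\bibitem{Sch} T.~J. Schaefer.
The complexity of satisfiability problems. In \emph{STOC}, 1978.

\bibitem{Son} E.~D. Sontag.
Real addition and the polynomial hierarchy.
\emph{Information Processing Letters} 20(3), 1985.

\bibitem{Wei} V.~Weispfenning.
The complexity of linear problems in fields.
\emph{Journal of Symbolic Computation} 5, 1988.

\end{thebibliography}
\end{document}
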